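# Precinct summability, spoilers, and head-to-head voting rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two demands are often made of a rule for ranked ballots: precincts should be able to report short totals, and a hopeless candidate should not be able to spoil the election. Plurality meets the first demand and Instant Runoff Voting the second. We study anonymous rules, defined for all numbers $m$ of candidates and $n$ of voters, that meet both. Our spoiler axiom, Fringe Independence, concerns only candidates ranked last by all but boundedly many voters in a large electorate. We prove that a homogeneous rule satisfying this axiom, with linear or weak orders as ballots, depends only on head-to-head counts if and only if it can be tallied by $O(m^2)$ yes/no questions that treat the candidates symmetrically. For linear ballots, the first exceptions appear at order $m^2\log m$. We also allow arbitrarily encoded reports: a neutral rule satisfying Fringe Independence and Block Invariance is either head-to-head or needs $\Omega(m^3)$ bits when $n\ge m^3$. For linear ballots, it follows that such a rule is Condorcet consistent if it satisfies the majority criterion and has reports of $O(m^2\log n)$ bits. Plurality and Instant Runoff Voting each violate exactly one hypothesis of this last theorem.

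## 1 Introduction

When ranked ballots are cast in many precincts, one must decide what each precinct reports. For Plurality, it suffices to report first-place votes. For most Condorcet rules, it suffices to report how many voters ranked $x$ above $y$, for each pair of candidates. Many other reports are just as short, such as how often each candidate appears in each position, or how often two candidates are adjacent. So brevity alone does not favor head-to-head comparisons. We will show that it does once a very mild protection against spoilers is required.

Formally, fix an infinite set of candidates with an *alphabetic* linear order. For a finite set $X$ of candidates, let $\mathcal B(X)$ be the set of admissible ballots. We consider three domains. On the domain of *linear profiles*, the ballots are the linear orders. On the domain of *all profiles*, they are the strict weak orders. On $\mathsf{LOBI}$, they are the strict weak orders with ties only at the bottom.

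We treat voters anonymously, so a *profile* on $X$, where $|X|\ge2$, is a nonzero vector $\mathbf P\in\mathbb N^{\mathcal B(X)}$. Its number of voters is $|\mathbf P|$, and its restriction to $Y\subseteq X$ is $\mathbf P|_Y$. Operations and functions on ballots are extended linearly to $\mathbb Q^{\mathcal B(X)}$. The *margin* $\mathcal M_{\mathbf P}(x,y)$ is the number of voters ranking $x$ above $y$ minus the number ranking $y$ above $x$. A *voting rule* $F$ assigns an outcome, of any kind, to every profile in one of these domains. It is *homogeneous* (Smith 1973) if $F(t\mathbf P)=F(\mathbf P)$ for all positive integers $t$.

**Definition 1.1.** A rule $F$ is *head-to-head* if $F(\mathbf P)=F(\mathbf Q)$ whenever $\mathbf P$ and $\mathbf Q$ are profiles on the same set and $\mathbf P|_{\{x,y\}}=\mathbf Q|_{\{x,y\}}$ for all $x,y$. It is *margin-based* if $\mathcal M_{\mathbf P}=\mathcal M_{\mathbf Q}$ implies $F(\mathbf P)=F(\mathbf Q)$.

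For linear profiles, the head-to-head rules are Fishburn's (1977) C1 and C2 rules.

Ding, Holliday, and Pacuit (2025) asked why anyone should insist on these invariance properties. They proved that a rule on linear profiles is margin-based if and only if it satisfies two axioms. *Preferential Equality* says that when two voters rank $x$ immediately above $y$, it does not matter which of them flips the pair. *Neutral Reversal* (Saari 2003) says that adding two opposite linear orders has no effect. They left the characterization of head-to-head rules open.

We characterize head-to-head rules using considerations of a different kind. The first is the spoiler problem. Consider this election:

| 1,000,000 | 1,000,001 | 2 |
|:-:|:-:|:-:|
| $a$ | $b$ | $c$ |
| $b$ | $a$ | $a$ |
| $c$ | $c$ | $b$ |

Plurality elects $b$, but it would have elected $a$ had $c$ not run, although only two voters prefer $c$ to anyone. Our axiom of *Fringe Independence* excludes this extreme kind of spoiler in sufficiently large electorates. It says nothing about candidates supported by a fixed positive share of the voters. Instant Runoff Voting (IRV) satisfies it, as do many Condorcet rules.

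The second consideration is the size of a precinct's report. *Quadratic Summability* says that an election with $m$ candidates can be decided from the totals for $O(m^2)$ yes/no questions about each ballot. The list of questions must be symmetric in the candidates, but it is otherwise arbitrary.

Neither axiom is beyond dispute. A defender of the Borda Count may regard the position of even a fringe candidate as evidence about the others, and a jurisdiction that counts all ballots centrally may not care about summability. Summability also concerns how a rule scales, so our results need the rule to be defined for arbitrarily many candidates. Their conclusions nevertheless apply to every election, including those with three candidates.

Our first main result (Theorem 2.6) is that a homogeneous rule satisfying Fringe Independence, on linear profiles or on all profiles, is head-to-head if and only if it satisfies Quadratic Summability. For linear profiles, we determine up to a constant factor how many questions it takes to escape this conclusion (Theorem 2.13). Ding et al. suggested using Preferential Equality as one of the axioms for head-to-head rules. Here it is a consequence of the axioms.

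Our second main result (Theorem 3.3) allows arbitrarily encoded reports. In place of homogeneity, it assumes neutrality and *Block Invariance*, according to which adding one copy of every ballot has no effect. It yields new characterizations of margin-based rules. For linear profiles and rules satisfying the majority criterion, it also yields Condorcet consistency (Theorem 4.1). Thus, given the elementary properties that Plurality and IRV share, only a Condorcet rule can have both quadratic reports and IRV's resistance to fringe spoilers.

The size of precinct reports was formalized by Chevaleyre et al. (2009). They and Xia and Conitzer (2010) bounded it for the standard rules and showed that IRV needs reports of exponential size; see also Chevaleyre, Lang, and Maudet (2026). We argue in the opposite direction, from the size of a report to the information on which the rule can depend. Halpern, Hossain, and Tucker-Foltz (2024) determined which scoring rules depend only on rankings of small subsets of candidates, a property that Theorem 3.3 connects with summability. Young (1974) obtained dependence on margins from reinforcement and cancellation, neither of which we assume. Other conditions on deleting losing candidates include local independence (Young 1988) and immunity to spoilers (Holliday and Pacuit 2023).

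Section 2 treats tallies by yes/no questions, Section 3 arbitrary reports, and Section 4 Condorcet consistency. Section 5 lists open problems. Table 1 collects the main results.

| result | domain | extra assumptions | axioms | conclusion |
|---|---|---|---|---|
| Theorem 2.6 | linear; all | homogeneity | Quadratic Summability | $\Leftrightarrow$ head-to-head |
| Theorem 3.3 | linear; $\mathsf{LOBI}$; all | neutrality, Block Invariance | Quadratic Compilation | $\Leftrightarrow$ head-to-head |
| Corollary 3.6.1 | linear | neutrality | Quadratic Compilation, Neutral Reversal | $\Leftrightarrow$ margin-based |
| Corollary 3.6.2 | all | neutrality | Quadratic Compilation, Nonlinear Neutral Reversal, Neutral Indifference | $\Leftrightarrow$ margin-based |
| Theorem 4.1 | linear | neutrality, Block Invariance, majority criterion | Quadratic Compilation | $\Rightarrow$ Condorcet consistent |

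*Table 1. Main results. Every row also assumes Fringe Independence.*

## 2 Characterization by tally sheets, modulo homogeneity

### 2.1 Fringe Independence

**Definition 2.1.** A candidate $c$ is *$(k,N)$-fringe* in a profile if at most $k$ voters rank $c$ above some candidate, while each other candidate is ranked above $c$ by at least $N$ voters.

A rule $F$ satisfies *Fringe Independence* if for every $X$ with $|X|\ge3$, every $c\in X$, and every $k$, there is an $N\ge1$ with the following property. For all profiles $\mathbf P,\mathbf Q$ on $X$ in which $c$ is $(k,N)$-fringe,
$$F(\mathbf P)=F(\mathbf Q)\quad\text{implies}\quad F(\mathbf P|_{X\setminus\{c\}})=F(\mathbf Q|_{X\setminus\{c\}}).$$

Thus, the outcome with $c$ determines the outcome without $c$. This formulation makes sense for any kind of outcome. It holds if deleting such a candidate leaves the winners unchanged, or if it merely deletes $c$ from a social ranking.

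Throughout, we resolve ties in IRV in all possible ways and collect the resulting winners.

**Fact 2.2.**

1. A rule whose outcome is unaffected by deleting a candidate who loses to every other candidate head-to-head satisfies Fringe Independence. Examples are Copeland, Ranked Pairs, Beat Path, and Split Cycle.
2. On linear profiles, IRV satisfies Fringe Independence and Plurality does not.

*Proof.* For part 1, take $N>k$.

For IRV, let $m=|X|$ and $N>2^{m-1}k$. Let $s_1\le\dots\le s_{m-1}$ be the first-place totals of the candidates other than $c$. Some $i$ satisfies $s_i>k+s_1+\dots+s_{i-1}$, since otherwise there would be at most $2^{m-1}k$ voters. Then $c$ and the first $i-1$ of these candidates jointly hold fewer votes than any remaining candidate, so they are all eliminated before anyone else. If $c$ is deleted in advance, the same $i-1$ candidates are eliminated first. From that point on, the two counts coincide.

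For Plurality, compare $N\cdot abc+(N+1)\cdot bac+2\cdot cab$ with the profile in which $cab$ is replaced by $cba$. For $N\ge2$ both elect $b$, but their winners differ once $c$ is deleted. $\square$

Until Fact 2.14, the domain is that of linear profiles or of all profiles. Given $Y\subseteq X$ and a profile $\mathbf R$ on $Y$, let $\widehat{\mathbf R}$ be obtained by appending $X\setminus Y$ to the bottom of every ballot in alphabetic order.

**Lemma 2.3.** Suppose $F$ satisfies Fringe Independence. For all $Y\subseteq X$ and $k$, there is an $N$ such that for every profile $\mathbf R$ on $Y$ with $|\mathbf R|\ge N$ and all $\mathbf E,\mathbf E'\in\mathbb N^{\mathcal B(X)}$ with at most $k$ voters each,
$$F(\widehat{\mathbf R}+\mathbf E)=F(\widehat{\mathbf R}+\mathbf E')\quad\text{implies}\quad F(\mathbf R+\mathbf E|_Y)=F(\mathbf R+\mathbf E'|_Y).$$

*Proof.* Delete the members of $X\setminus Y$ in reverse alphabetic order. Each is $(k,|\mathbf R|)$-fringe in both profiles when its turn comes. Let $N$ be the largest of the finitely many thresholds supplied by Fringe Independence. $\square$

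### 2.2 Quadratic Summability

**Definition 2.4.** A *question* on $X$ is a function $q:\mathcal B(X)\to\{0,1\}$, so $q(\mathbf P)$ counts the ballots for which the answer is yes. A *tally sheet* for $F$ on $X$ is a set $T$ of questions such that:

1. $T$ is closed under permuting the candidates;
2. if profiles $\mathbf P,\mathbf Q$ on $X$ satisfy $q(\mathbf P)=q(\mathbf Q)$ for all $q\in T$, then $F(\mathbf P)=F(\mathbf Q)$.

Let $\tau_F(m)$ be the least number such that $F$ has a tally sheet of at most that size on every set of $m$ candidates. The rule satisfies *Quadratic Summability* if $\tau_F(m)=O(m^2)$.

The rule itself need not be neutral. For instance, it may break ties alphabetically.

**Fact 2.5.** Every head-to-head rule satisfies Quadratic Summability. On linear profiles, so do all scoring rules, Bucklin's rule, and Plurality with Runoff.

*Proof.* For a head-to-head rule, use the questions "Is $x$ above $y$?" and the question whose answer is always yes. For the other rules, add the questions "Is $x$ in position $i$?" $\square$

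### 2.3 Proof of characterization

**Theorem 2.6.** Let $F$ be a homogeneous rule satisfying Fringe Independence, on the domain of linear profiles or of all profiles. Then $F$ is head-to-head if and only if it satisfies Quadratic Summability.

One direction is Fact 2.5. For the other, fix such a rule $F$, together with profiles $\mathbf P,\mathbf Q$ on a set $Y$ of $r$ candidates that have the same restriction to every pair. In particular, $|\mathbf P|=|\mathbf Q|$. Let $X\supseteq Y$ have $m$ candidates, where $m$ is large, and let $T$ be a tally sheet for $F$ on $X$.

The plan is to use the candidates in $X\setminus Y$ to hide from $T$ a small step from $\mathbf P$ toward $\mathbf Q$.

**Definition 2.7.** An *exchange* from $\mathbf P$ to $\mathbf Q$ is a vector $v\in\mathbb Q^{\mathcal B(X)}$ such that:

1. $q(v)=0$ for all $q\in T$;
2. $v|_Y=\mathbf Q-\mathbf P$;
3. every ballot with a negative coefficient in $v$ restricts to a ballot occurring in $\mathbf P$.

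Condition 3 is the delicate one. Since $\mathbf P$ may use very few rankings, we may take away only ballots that extend those rankings.

**Lemma 2.8.** If there is an exchange from $\mathbf P$ to $\mathbf Q$, then $F(\mathbf P)=F(\mathbf P+\mathbf Q)$.

*Proof.* Choose a positive integer $D$ such that $Dv$ is integral. Write $Dv=\mathbf E'-\mathbf E$, where $\mathbf E$ and $\mathbf E'$ are nonnegative and have disjoint supports. By condition 2, they have the same number $k$ of voters. By condition 3, $\mathbf E|_Y\le k\mathbf P$ coordinatewise.

Take $N$ from Lemma 2.3, let $J=N+k$, and define
$$\mathbf S_j=D\big((2J-j)\mathbf P+j\mathbf Q\big)\qquad(0\le j\le J).$$
For $j<J$, the vector $\mathbf R_j=\mathbf S_j-\mathbf E|_Y$ is a profile with at least $N$ voters. By condition 1, the profiles $\widehat{\mathbf R}_j+\mathbf E$ and $\widehat{\mathbf R}_j+\mathbf E'$ have the same tally and hence the same outcome. They restrict to $\mathbf S_j$ and $\mathbf S_{j+1}$, so Lemma 2.3 gives $F(\mathbf S_j)=F(\mathbf S_{j+1})$. By homogeneity,
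$$F(\mathbf P)=F(\mathbf S_0)=F(\mathbf S_J)=F(\mathbf P+\mathbf Q).\qquad\square$$

To construct an exchange, we first set up a way of extending ballots from $Y$ to $X$.

**Definition 2.9.** Fix $m$ ranked *seats*, arranged in *levels* numbered from the top, as follows.

- For linear profiles, the seats and the levels are both $1,\dots,m$. Put $\sigma(t,y)=t$ for each level $t$ and $y\in Y$.
- For all profiles, the levels are $1,\dots,\lfloor m/r\rfloor$. Level $t$ consists of $r$ tied seats $\sigma(t,y)$, one for each $y\in Y$. Any leftover seats are tied at the bottom.

A *seating* is a bijection $\pi$ from $X$ to the seats. It determines a ballot $B_\pi$ on $X$.

A *placement* of a ballot $B\in\mathcal B(Y)$ is a map $p$ from $Y$ to the levels such that $p(x)<p(y)$ exactly when $B$ ranks $x$ above $y$. Let $\Lambda_p\in\mathbb Q^{\mathcal B(X)}$ be the average of the ballots $B_\pi$ over all seatings with $\pi(y)=\sigma(p(y),y)$ for every $y\in Y$.

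Every ballot in this average restricts to $B$.

The next lemma describes what a small tally sheet can detect about a placement. It uses the following consequence of Theorem 5.2B of Dixon and Mortimer (1996).

> For all sufficiently large $m=|X|$, if a subgroup $G$ of $\mathrm{Sym}(X)$ has index less than $\binom m3$, then there is a set $\Delta\subseteq X$ with $|\Delta|\le2$ such that $G$ maps $\Delta$ to itself and contains every even permutation of $X\setminus\Delta$.

Yannakakis (1991) used subgroups of small index in a similar way to analyze symmetric linear programs.

**Lemma 2.10.** Suppose $m$ is sufficiently large in terms of $r$, and $|T|<\binom m3$. Then there is a set $\Gamma$ of at most $|T|/\binom m2$ functions from ordered pairs of distinct seats to $\{0,\frac12,1\}$ with the following property. For every $w$ in the linear span of $T$, there are functions $u_y$ and $g_{xy}$ such that, for all placements $p$,
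$$w(\Lambda_p)=\sum_{y\in Y}u_y(p(y))+\sum_{\{x,y\}\subseteq Y}g_{xy}(p(x),p(y)).\tag{1}$$
The second sum is over pairs of distinct candidates, and $g_{xy}(s,t)=g_{yx}(t,s)$ is a linear combination, with coefficients independent of $s$ and $t$, of
$$\gamma(\sigma(s,x),\sigma(t,y))\quad\text{and}\quad\gamma(\sigma(t,y),\sigma(s,x))\qquad(\gamma\in\Gamma).$$

*Proof.* The stabilizer of a question $q\in T$ has index at most $|T|$, so the quoted theorem supplies a set $\Delta$. Let $\bar q(\pi)$ be the average of $q(B_{\pi\circ\rho})$ over all permutations $\rho$ of $X\setminus\Delta$. This depends only on the seats given to $\Delta$. Since even permutations of $X\setminus\Delta$ fix $q$, every transposition $\theta$ of $X\setminus\Delta$ satisfies
$$\bar q(\pi)=\tfrac12\big(q(B_\pi)+q(B_{\pi\circ\theta})\big)\in\{0,\tfrac12,1\}.$$
Taking $\theta$ outside $Y\cup\Delta$ shows that $q(\Lambda_p)$ is the average of $\bar q$ over the seatings that define $\Lambda_p$.

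Choose $\Delta$ for one question in each orbit, and transport it to the other questions in that orbit by permuting candidates. If $\Delta=\{a,a'\}$ has two elements, then $\bar q(\pi)=\gamma(\pi(a),\pi(a'))$ for some function $\gamma$. The same $\gamma$ serves for the entire orbit, with different pairs $(a,a')$. Such an orbit has at least $\binom m2$ members, because the stabilizer maps $\Delta$ to itself. Let $\Gamma$ consist of one function for each such orbit.

It remains to check that each $q(\Lambda_p)$ has the form (1). Write $\sigma_y=\sigma(p(y),y)$. If $|\Delta|\le1$, then $q(\Lambda_p)$ is a constant, a function of one $\sigma_y$, or the average of a function over the seats not occupied by $Y$. Each of these has the form of the first sum in (1).

Now suppose $\Delta=\{a,a'\}$. If $a,a'\in Y$, the value is $\gamma(\sigma_a,\sigma_{a'})$. If only $a$ belongs to $Y$, it is a constant multiple of
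$$\sum_{\xi\ne\sigma_a}\gamma(\sigma_a,\xi)-\sum_{y\in Y\setminus\{a\}}\gamma(\sigma_a,\sigma_y),$$
where $\xi$ ranges over seats. The case where only $a'$ belongs to $Y$ is symmetric. If neither belongs to $Y$, inclusion–exclusion gives a constant multiple of
$$\sum_{\xi\ne\xi'}\gamma(\xi,\xi')-\sum_{y\in Y}\sum_{\xi\ne\sigma_y}\big(\gamma(\sigma_y,\xi)+\gamma(\xi,\sigma_y)\big)+\sum_{\substack{x,y\in Y\\x\ne y}}\gamma(\sigma_x,\sigma_y).$$
All of these have the required form, which is preserved by linear combinations. $\square$

Fix a representation (1) for each $w$ in the span of $T$. Call $w$ *stable* if $w(\Lambda_p)=w(\Lambda_{p'})$ whenever $p$ and $p'$ are placements of the same ballot occurring in $\mathbf P$.

Call a set $H$ of $3r$ levels *uniform* if the following holds for every stable $w$ and all distinct $x,y\in Y$. As $p$ ranges over placements into $H$ of ballots $B$ occurring in $\mathbf P$ or $\mathbf Q$, the value $g_{xy}(p(x),p(y))$ depends only on $B|_{\{x,y\}}$.

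**Lemma 2.11.** If there is a uniform set of levels, then there is an exchange from $\mathbf P$ to $\mathbf Q$.

*Proof.* Divide the uniform set $H$ into its top, middle, and bottom $r$ levels, and call the middle part $H_0$. For each ballot $B$ occurring in $\mathbf P$ or $\mathbf Q$, fix a placement $p_B$ into $H_0$. Put
$$v_0=\sum_B\big(\mathbf Q(B)-\mathbf P(B)\big)\Lambda_{p_B}.$$

We claim that $w(v_0)=0$ for every stable $w$. By uniformity and the equality $\mathbf P|_{\{x,y\}}=\mathbf Q|_{\{x,y\}}$, each $g_{xy}$ contributes zero to $w(v_0)$. So it suffices to consider the functions $u_y$.

Fix $t,t'\in H_0$. Write $\delta_y=u_y(t)-u_y(t')$ and $\delta(C)=\sum_{y\in C}\delta_y$. Suppose $C$ is an indifference class, possibly a singleton, of a ballot in $\mathbf P$. Place the classes above $C$ in the top part of $H$ and those below $C$ in the bottom part. Putting $C$ at level $t$ or at level $t'$ now gives two placements of this ballot. They give the same value of $w$ by stability, and the same second sum in (1) by uniformity. Hence $\delta(C)=0$.

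To extend this to $\mathbf Q$, observe that every ballot $B$ satisfies
$$\sum_{C\text{ a class of }B}\delta(C)^2=\sum_{x,y\in Y}\delta_x\delta_y\,\mathbf 1[x\text{ and }y\text{ lie in the same class of }B].$$
The right side has the same total over $\mathbf P$ as over $\mathbf Q$, since the profiles agree on pairs. The total over $\mathbf P$ is zero. The left side is a sum of squares, so $\delta(C)=0$ for every class of every ballot in $\mathbf Q$ as well.

Since $t$ and $t'$ were arbitrary, for any fixed $t_0\in H_0$ we have
$$\sum_{y\in Y} u_y(p_B(y))=\sum_{y\in Y}u_y(t_0)$$
for all $B$ in $\mathbf P$ or $\mathbf Q$. As $|\mathbf P|=|\mathbf Q|$, this proves the claim.

Let $Z$ be the span of the vectors $\Lambda_p-\Lambda_{p'}$, where $p$ and $p'$ are placements of the same ballot in $\mathbf P$. Let $T^\perp$ be the common kernel of the questions in $T$. The linear functionals vanishing on $T^\perp+Z$ are exactly the stable ones. By the claim, $v_0=v+z$ for some $v\in T^\perp$ and $z\in Z$.

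This $v$ satisfies condition 1 of Definition 2.7. It satisfies condition 2 because $z|_Y=0$. Finally, a ballot whose restriction does not occur in $\mathbf P$ has coefficient zero in $z$ and a nonnegative coefficient in $v_0$. This gives condition 3. $\square$

We find a uniform set by Ramsey's theorem. Using that theorem to make a procedure depend only on relative order is an idea familiar from Yao (1981).

*Proof of Theorem 2.6.* Assume Quadratic Summability. For each large $m$, choose $T$ with $|T|\le\tau_F(m)$. Then Lemma 2.10 applies, and $|\Gamma|$ is bounded independently of $m$.

Color each pair of levels $s<t$ by the list of values
$$\gamma(\sigma(s,x),\sigma(t,y)),\qquad\gamma(\sigma(t,y),\sigma(s,x)),$$
for all $\gamma\in\Gamma$ and distinct $x,y\in Y$. On the domain of all profiles, also include the values $\gamma(\sigma(s,x),\sigma(s,y))$.

The number of colors is bounded, while the number of levels tends to infinity with $m$. So for large $m$ there is a monochromatic set of $3r+1$ levels. Delete its last level. On the remaining set, $g_{xy}(s,t)$ depends only on whether $s<t$, $s=t$, or $s>t$, so this set is uniform.

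By Lemmas 2.11 and 2.8, $F(\mathbf P)=F(\mathbf P+\mathbf Q)$. Reversing the roles of the two profiles gives $F(\mathbf Q)=F(\mathbf P+\mathbf Q)$. Hence $F(\mathbf P)=F(\mathbf Q)$. $\square$

**Remark 2.12.** A head-to-head rule need not itself satisfy Fringe Independence. However, the rule that outputs all the proportions $\mathbf P|_{\{x,y\}}/|\mathbf P|$ is homogeneous and satisfies both of our axioms, and every homogeneous head-to-head rule is a function of its output. Thus, the homogeneous head-to-head rules are exactly the functions of homogeneous rules that satisfy Fringe Independence and Quadratic Summability.

### 2.4 Weakening Quadratic Summability

For linear profiles, we can determine how far the bound on the tally sheet may be relaxed. Recall that the *Smith set* is the smallest nonempty set of candidates each of whom has a positive margin over each candidate outside it.

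**Theorem 2.13.** Consider homogeneous rules on linear profiles that satisfy Fringe Independence and are not head-to-head.

1. Every such rule has $\tau_F(m)>\frac17\binom m2\log_2m$ for all sufficiently large $m$.
2. Some such rule has $\tau_F(m)\le\binom m2(\lceil\log_2m\rceil+2)$ for all $m$.

*Proof.* For part 1, let $\mathbf P$ and $\mathbf Q$ agree on pairs but have different outcomes. Suppose that $|T|\le\frac17\binom m2\log_2m$ for arbitrarily large $m$. Lemma 2.10 then gives $|\Gamma|\le\frac17\log_2m$. As in the preceding proof, we obtain a contradiction once we find a uniform set.

Let $w$ be stable, and suppose some ballot in $\mathbf P$ or $\mathbf Q$ ranks $x$ above $y$. Since the profiles agree on pairs, some ballot $B$ in $\mathbf P$ does so. Write $g=g_{xy}$, and suppose
$$r\le s,\qquad s+r\le t\le m-r.\tag{2}$$
There is room to fix the levels of the other members of $Y$ so that putting $x$ at $s$ or $s+1$, and $y$ at $t$ or $t+1$, gives four placements of $B$. In the alternating sum of (1) over these placements, every term other than $g$ cancels. Stability therefore gives
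$$g(s,t)-g(s+1,t)-g(s,t+1)+g(s+1,t+1)=0.$$
Summing these identities over a rectangle shows that, under (2),
$$g(s,t)=g(s,m-r)+g(r,t)-g(r,m-r).\tag{3}$$

Now consider the multiples $s$ of $r$ between $2r$ and $m-2r$. There are at least $m/r-5$ of them. Classify them by the values
$$\gamma(s,r),\quad\gamma(r,s),\quad\gamma(s,m-r),\quad\gamma(m-r,s)\qquad(\gamma\in\Gamma).$$
There are at most $81^{|\Gamma|}\le m^{0.91}$ classes. So for large $m$, one class contains a set $H$ of $3r$ levels. By (3), $g(s,t)$ is the same for all $s<t$ in $H$. Hence $H$ is uniform.

For part 2, let $F$ elect the Smith set, with one exception. If the Smith set has exactly three members, and one of them lies between the other two on every ballot, then $F$ elects that member. This rule is homogeneous and satisfies Fringe Independence by Fact 2.2.1. It is not head-to-head, since it elects $b$ in $abc+cba$ and $a$ in $bac+cab$.

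To tally $F$, use the $m(m-1)$ questions "Is $x$ above $y$?" In addition, for each unordered pair of candidates, ask for each binary digit of the distance between their positions. The totals determine the Smith set and the sum $d(x,y)$ of these distances over all voters. The triangle inequality holds on each ballot, so $y$ lies between $x$ and $z$ on every ballot if and only if $d(x,y)+d(y,z)=d(x,z)$. $\square$

The choice of domain in Theorem 2.6 also matters.

**Fact 2.14.** On $\mathsf{LOBI}$, there is a homogeneous rule satisfying Fringe Independence and Quadratic Summability that is not head-to-head.

*Proof.* Elect the Smith set $S$, unless $|S|=3$ and every ballot ties exactly two members of $S$. In that case, elect the alphabetically first member of $S$. This rule is homogeneous, and Fact 2.2.1 applies.

Consider the profile on $\{a,b,c\}$ consisting of the three ballots that rank one candidate above a tie of the other two. It agrees on pairs with the profile consisting of $abc$, $cba$, and the fully indifferent ballot, but the outcomes differ.

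For the tally, ask the head-to-head questions. Also ask, of each candidate and each pair, whether they belong to the bottom indifference class. If $\beta$ is the number of members of $S$ in that class, these questions determine the sum of $(\beta-2)^2$ over all voters. When $|S|=3$, this sum vanishes exactly in the exceptional case. $\square$

## 3 Characterization by arbitrary reports, modulo Block Invariance

A precinct might try to save space by using some encoding other than a tally sheet. In this section we allow any encoding. We work on any of the three domains and no longer assume homogeneity.

### 3.1 Quadratic Compilation

**Definition 3.1.** A rule $F$ is *neutral* if, for profiles $\mathbf P,\mathbf Q$ on $X$ and any bijection $\rho:X\to X'$, the equality $F(\mathbf P)=F(\mathbf Q)$ implies $F(\rho\mathbf P)=F(\rho\mathbf Q)$.

Let $\mathbf U_X$ contain one copy of each ballot in $\mathcal B(X)$. The rule satisfies *Block Invariance* if $F(\mathbf P+\mathbf U_X)=F(\mathbf P)$ for every profile $\mathbf P$ on $X$.

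The usual notions of neutrality for winners, rankings, and lotteries all imply this one. For linear profiles, Block Invariance is the axiom of that name in Ding et al. (2025), and both Plurality and IRV satisfy it. Every margin-based rule satisfies it on each domain.

The next definition uses the compilation complexity of Chevaleyre et al. (2009).

**Definition 3.2.** Profiles $\mathbf P,\mathbf Q$ on $X$ are *equivalent* for $F$ if $F(\mathbf P+\mathbf R)=F(\mathbf Q+\mathbf R)$ for all $\mathbf R\in\mathbb N^{\mathcal B(X)}$. For neutral $F$, let $C_F(m,n)$ be the base-two logarithm of the number of equivalence classes of $n$-voter profiles on $m$ candidates. The rule satisfies *Quadratic Compilation* if $C_F(m,n)=O(m^2\log n)$ for $m,n\ge2$.

Inequivalent precincts must send different reports, while equivalent ones may send the same report. So $\lceil C_F(m,n)\rceil$ is the number of bits a precinct needs. For neutral rules, Quadratic Summability implies Quadratic Compilation.

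### 3.2 Proof of characterization

Call $F$ *$d$-wise* if $F(\mathbf P)=F(\mathbf Q)$ whenever $\mathbf P$ and $\mathbf Q$ are profiles on the same set with the same restriction to every set of at most $d$ candidates. Thus, 2-wise means head-to-head.

**Theorem 3.3.** Let $F$ be a neutral rule satisfying Block Invariance and Fringe Independence, and fix $d\ge2$.

1. If $F$ is $d$-wise, then $C_F(m,n)=O(m^d\log n)$.
2. Otherwise, there is an $\varepsilon>0$ such that $C_F(m,n)\ge\varepsilon m^{d+1}$ for all sufficiently large $m$ and all $n\ge m^{d+1}$. If $F$ is also homogeneous, then $C_F(m,n)\ge\varepsilon m^{d+1}\log_2(n/m^{d+1})$ in the same range.

In particular, $F$ is head-to-head if and only if it satisfies Quadratic Compilation.

We need two lemmas. By Block Invariance, we may extend $F$ to every $u\in\mathbb Z^{\mathcal B(X)}$ by setting $F(u)=F(u+t\mathbf U_X)$ for sufficiently large $t$. The changes that never affect the outcome form a subgroup
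$$K(X)=\{v\in\mathbb Z^{\mathcal B(X)}\mid F(u+v)=F(u)\text{ for all }u\in\mathbb Z^{\mathcal B(X)}\}.$$
By neutrality, a bijection from $X$ to $X'$ carries $K(X)$ onto $K(X')$.

**Lemma 3.4.** Under the hypotheses of Theorem 3.3:

1. if $\mathbf P$ and $\mathbf Q$ are equivalent, then $\mathbf P-\mathbf Q\in K(X)$;
2. if $v\in K(X)$ and $Y\subseteq X$ has at least two members, then $v|_Y\in K(Y)$;
3. if $F$ is homogeneous, $v$ is integral, and $tv\in K(X)$ for a positive integer $t$, then $v\in K(X)$.

*Proof.* For part 1, given $u$, choose $t$ so that $\mathbf R=u-\mathbf Q+t\mathbf U_X$ is nonnegative. Then
$$F(u+\mathbf P-\mathbf Q)=F(\mathbf P+\mathbf R)=F(\mathbf Q+\mathbf R)=F(u).$$

For part 2, it suffices to treat $Y=X\setminus\{c\}$. Write $v=v^+-v^-$ with $v^+$ and $v^-$ nonnegative. Let $k$ bound their numbers of voters, and take $N$ from Fringe Independence. Given $u\in\mathbb Z^{\mathcal B(Y)}$, choose $t$ so that
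$$\mathbf R=u-v^-|_Y+t\mathbf U_Y\ge N\mathbf U_Y.$$
Form $\widehat{\mathbf R}$ by putting $c$ strictly last on each linear ballot and in the bottom class of each other ballot. The profiles $\widehat{\mathbf R}+v^-$ and $\widehat{\mathbf R}+v^+$ have the same outcome, since they differ by $v$. Moreover, $c$ is $(k,N)$-fringe in both. Deleting $c$ gives $F(u+t\mathbf U_Y)=F(u+v|_Y+t\mathbf U_Y)$, so $F(u)=F(u+v|_Y)$.

For part 3, we have $F(u+v)=F(tu+tv)=F(tu)=F(u)$. $\square$

Call $h\in\mathbb Z^{\mathcal B(A)}$ *pure* if its restriction to every proper subset of $A$ is zero. A set with at most one member has just one ballot, so the coefficients of a pure vector on a nonempty set sum to zero.

For $X\supseteq A$, let $\iota_X(h)$ be obtained by putting $X\setminus A$ at the top of every ballot in alphabetic order. This stays within each of our domains. For $Y\subseteq X$, we have $\iota_X(h)|_Y=\iota_Y(h|_{A\cap Y})$. Hence, if $h$ is pure,
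$$\iota_X(h)|_Y=\begin{cases}\iota_Y(h)&\text{if }A\subseteq Y,\\0&\text{otherwise.}\end{cases}\tag{4}$$

The following decomposition is in the spirit of the multiresolution analysis of rankings by Clémençon, Jakubowicz, and Sibony (2014).

**Lemma 3.5.** If $v\in\mathbb Z^{\mathcal B(Y)}$ restricts to zero on all sets of size at most $d$, then $v$ is a sum of vectors $\iota_Y(h)$, where each $h$ is pure on a subset of $Y$ of size greater than $d$.

*Proof.* The sets $A\subseteq Y$ with $v|_A\ne0$ form a family closed under supersets. We use induction on the size of this family. If it is empty, then $v=0$. Otherwise, choose a minimal member $A$. Then $|A|>d$, and $h=v|_A$ is pure. By (4), subtracting $\iota_Y(h)$ makes the restriction to $A$ zero and changes only restrictions to supersets of $A$. So the family becomes strictly smaller. $\square$

*Proof of Theorem 3.3.* For part 1, report the restrictions to all sets of size at most $d$. This takes $O(m^d)$ integers between $0$ and $n$.

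For part 2, take profiles $\mathbf P,\mathbf Q$ on some $Y$ that agree on all sets of size at most $d$ but have different outcomes. Then $\mathbf P-\mathbf Q\notin K(Y)$. By Lemma 3.5, there is a pure $h$ on some $A\subseteq Y$ with
$$|A|\ge d+1\qquad\text{and}\qquad\iota_Y(h)\notin K(Y).$$
The positive and negative parts of $h$ have the same number $k\ge1$ of voters. Put $W=Y\setminus A$.

Let $X\supseteq Y$ have $m$ candidates. For a sufficiently small fixed $\varepsilon>0$ and all large $m$, the number $M=\lceil\varepsilon m^{d+1}\rceil$ satisfies
$$kM\le m^{d+1}\qquad\text{and}\qquad M\le\binom{m-|W|}{|A|}.$$
Choose distinct subsets $A_1,\dots,A_M$ of $X\setminus W$, each of size $|A|$. Let $h_i$ be a renamed copy of $h$ on $A_i$, and put $v_i=\iota_X(h_i)$. By (4) and neutrality,
$$v_i|_{W\cup A_i}\notin K(W\cup A_i),\qquad v_\ell|_{W\cup A_i}=0\quad(\ell\ne i).\tag{5}$$

Let $J=\lfloor n/m^{d+1}\rfloor$ if $F$ is homogeneous, and let $J=1$ otherwise. Write $v_i^+$ and $v_i^-$ for the positive and negative parts of $v_i$. For each $j\in\{0,\dots,J\}^M$, define
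$$\mathbf P_j=\mathbf R+\sum_{i=1}^M\big(j_iv_i^++(J-j_i)v_i^-\big),$$
where $\mathbf R$ is a fixed collection of $n-kMJ\ge0$ ballots. Each $\mathbf P_j$ has $n$ voters.

Suppose $\mathbf P_j$ and $\mathbf P_{j'}$ are equivalent. By Lemma 3.4.1, $\sum_i(j_i-j_i')v_i\in K(X)$. By Lemma 3.4.2 and (5),
$$(j_i-j_i')\,v_i|_{W\cup A_i}\in K(W\cup A_i)\qquad\text{for each }i.$$
This forces $j_i=j_i'$. When $J=1$, it does so directly by (5). In the homogeneous case, it does so by (5) and Lemma 3.4.3.

There are therefore at least $(J+1)^M$ equivalence classes, which gives both lower bounds. For the final assertion, take $d=2$ and $n=m^3$. $\square$

We can now return to margins. Following Ding et al., *Nonlinear Neutral Reversal* says that adding a strict weak order together with its reverse has no effect. *Neutral Indifference* says that adding a fully indifferent ballot has no effect.

**Corollary 3.6.** Let $F$ be a neutral rule satisfying Fringe Independence.

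1. On linear profiles, $F$ is margin-based if and only if it satisfies Quadratic Compilation and Neutral Reversal. If $F$ is homogeneous, Neutral Reversal may be replaced by Block Invariance.
2. On all profiles, $F$ is margin-based if and only if it satisfies Quadratic Compilation, Nonlinear Neutral Reversal, and Neutral Indifference.

*Proof.* Margin-based rules satisfy all the listed conditions. Conversely, each list implies Block Invariance, since $\mathbf U_X$ consists of pairs of opposite ballots and possibly one fully indifferent ballot. So $F$ is head-to-head by Theorem 3.3.

For part 1, the sizes of two linear profiles with the same margins have the same parity. Adding opposite pairs to the smaller profile makes the sizes equal, and then the profiles agree on every pair. In the homogeneous case, we can instead multiply both profiles by $|X|!$ and equalize their sizes by adding blocks.

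For part 2, apply Theorem 4.4 of Ding et al. (2025), by which a head-to-head rule on all profiles is margin-based if it satisfies Nonlinear Neutral Reversal and Neutral Indifference. $\square$

## 4 Condorcet consistency

We now consider rules on linear profiles that output a nonempty set of winners. Such a rule satisfies the *majority criterion* if a candidate ranked first by more than half of the voters is always the sole winner. It is *Condorcet consistent* if a candidate with a positive margin over every other candidate is always the sole winner.

**Theorem 4.1.** Let $F$ be a neutral rule on linear profiles satisfying Block Invariance and the majority criterion. If $F$ satisfies Fringe Independence and Quadratic Compilation, then $F$ is Condorcet consistent.

*Proof.* By Theorem 3.3, $F$ is head-to-head. Suppose $x$ has a positive margin over every other candidate in a profile $\mathbf P$ on $X$ with $n$ voters. We adapt McGarvey's (1953) construction to realize the same margins with $x$ first on a majority of ballots.

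Choose $i\in\{1,2\}$ with $i\equiv n\pmod 2$, and choose a linear order $L$ with $x$ first. The matrix $\mathcal M'=\mathcal M_{\mathbf P}-i\mathcal M_L$ has even entries, and $\mathcal M'(x,y)\ge0$ for all $y$.

Start with $i$ copies of $L$. For each $(y,z)$ with $\mathcal M'(y,z)>0$, we have $z\ne x$. Add $\mathcal M'(y,z)/2$ copies of the pair of ballots
$$xzS,\ \ S^{-1}xz\quad\text{if }y=x,\qquad\qquad xyzS,\ \ S^{-1}yzx\quad\text{if }y\ne x,$$
where $S$ orders the remaining candidates. Each such pair raises the margin of $y$ over $z$ by two, affects no other pair of candidates, and contains a ballot with $x$ first. So the resulting profile $\mathbf Q$ has the same margins as $\mathbf P$, and more than half of its voters rank $x$ first.

Adding $L+L^{-1}$ preserves both properties. Since $|\mathbf Q|\equiv n\pmod2$, we can add such pairs until $|\mathbf Q|=n+t|X|!$ for some integer $t\ge0$. Then $\mathbf Q$ and $\mathbf P+t\mathbf U_X$ agree on every pair, so
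$$F(\mathbf P)=F(\mathbf P+t\mathbf U_X)=F(\mathbf Q)=\{x\}.\qquad\square$$

Copeland satisfies all five hypotheses. Plurality satisfies all except Fringe Independence, and IRV satisfies all except Quadratic Compilation. By Theorem 3.3.2, Quadratic Compilation could be weakened here to $C_F(m,m^3)=o(m^3)$. Cubic reports, however, are enough to avoid the conclusion.

**Fact 4.2.** There is a neutral, homogeneous rule on linear profiles with $C_F(m,n)=O(m^3\log n)$ that satisfies Block Invariance, the majority criterion, and Fringe Independence, but is not Condorcet consistent.

*Proof.* Keep the three candidates with the most head-to-head wins, or all candidates if $m\le3$, and run IRV among them. Resolve ties in all possible ways and collect the winners. This rule is 3-wise, neutral, and homogeneous, and it satisfies Block Invariance. A majority winner is always kept and then wins IRV.

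For $m\ge4$ and $N>k$, a $(k,N)$-fringe candidate has strictly the fewest wins, and deleting that candidate lowers everyone else's number of wins by one. So the outcome is unchanged. For $m=3$, Fringe Independence follows from Fact 2.2.2.

Finally, in $3\cdot abc+4\cdot cba+2\cdot bac$, candidate $b$ has a positive margin over both rivals but is eliminated first. $\square$

## 5 Conclusion

Dependence on head-to-head counts is usually imposed at the outset or derived from axioms about which changes of ballots cancel. Under the assumptions of Table 1, it also follows from two practical demands: short precinct reports and protection against fringe spoilers. Adding axioms about opposite and indifferent ballots then leads to margins, and for linear profiles, Block Invariance and the majority criterion lead to Condorcet consistency.

Three questions remain. First, what is the exact threshold in Theorem 2.13 when ballots may contain ties? The argument for (3) moves candidates one at a time, whereas tied candidates must move together. Second, can the symmetry of the tally sheet in Theorem 2.6 be replaced by neutrality of the rule? Theorem 3.3 shows that it can in the presence of Block Invariance. Third, how many candidates are needed before the conflict between the axioms appears? Our proofs add many fringe candidates, and it would be useful to know whether a moderate number suffices for the tally sheets used in practice.
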